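\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\def\KL{\mathrm{KL}}
\def\lmax{\lambda_{\max}}
\def\BX{\mathbf{X}}
\def\E{\mathbb{E}}
\def\CN{\mathcal{N}}

\begin{document}

\title{The Capacity of Freezing Masks in Continual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continual learner can protect old tasks by freezing some of its weights. Andle and Yasaei Sekeh bounded the expected forgetting under an optimal freezing mask for two tasks and a fully frozen layer, but their bound is the one that holds with no freezing. We prove a bound for every freezing rate and any number of tasks, and show that its exponent is optimal. Suppose that the diagonal entries of each task's Hessian are at most $\alpha$ times its top eigenvalue, and that a fraction $q$ of the weights must stay trainable. The number of tasks whose worst-case second-order forgetting can always be reduced by one mask to a fraction $x\in(q,1)$ of its unfrozen value is
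$$\exp\big(\KL(x\|q)/\alpha+O(\log(1/\alpha))\big),$$
where $\KL$ is the binary relative entropy. The guarantee does not depend on the number of weights. The best previous guarantees of this kind follow from the recent higher-rank Kadison--Singer theorems. At $q=1/2$ our exponent is at least 18 times theirs, and the gain is unbounded as $q\to0$. The proof uses a potential that combines a spectral barrier with the trace exponential. We also bound $\alpha$ by the information flow between layers, which gives a forgetting bound for deep Lipschitz networks without Taylor expansion.
\end{abstract}

\section{Introduction}
In continual learning (CL), one network is trained on tasks that arrive in sequence, and the updates made for a new task can undo what was learned before~\cite{mccloskey,kirkpatrick}. A common remedy is to freeze part of the network~\cite{packnet}. Freezing everything prevents both forgetting and learning, so one wants to know how much protection is available when a prescribed share of the weights must remain trainable.

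Andle and Yasaei Sekeh~\cite{AS} studied this question through the information flow between layers. Their bound for the optimal freezing mask \cite[Theorem 5]{AS} concerns two consecutive tasks and a layer whose connectivity and freezing rate both tend to one. Apart from an average over the data, which we absorb into the risk, it reads
\begin{equation}\label{eq:AS}
EO_t\le \tfrac12\,\lambda_t^{max}\Big(C+\frac{C_\epsilon}{\lambda_t^{max}}\Big)^2 .
\end{equation}
Here $\lambda_t^{max}$ is the top Hessian eigenvalue, $C$ is the length of the update, and $C_\epsilon/\lambda^{max}_t$ bounds the distance from the trained weights to the minimizer. Neither the mask nor the freezing rate appears on the right. We therefore ask two questions:
\begin{itemize}
\item[(1)] {\it At a given freezing rate, by what factor can the best mask reduce the forgetting of all earlier tasks at once?}
\item[(2)] {\it How many tasks can one mask protect, and what does the information flow say about this number?}
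\end{itemize}
Both lead to the problem of choosing one large set of coordinates on which many positive semidefinite (PSD) matrices are all small. The strongest dimension-free results we know for that problem come from the higher-rank Kadison--Singer theorems of \cite{SY,Kat,Ban}. Our contributions are the following.
\begin{itemize}
\item A selection theorem for PSD matrices that has the exponent of the matrix Chernoff bound and no dimensional factor (Theorem~\ref{thm:select}).
\item The exact exponential rate of the number of tasks that a mask can protect, which improves the rate obtained from \cite{SY,Kat,Ban} (Theorems~\ref{thm:upper}--\ref{thm:sharp}).
\item A forgetting bound for all freezing rates and any number of tasks. It replaces $C$ in \eqref{eq:AS} by $\sqrt{x}\,C$, with an explicit and asymptotically optimal $x$, and it needs no connectivity assumption (Theorem~\ref{thm:forget}).
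\item A bound for nonsmooth deep networks in which $x$ is controlled by the information flow (Theorem~\ref{thm:flow}).
\end{itemize}

\paragraph{Organization:} Section~\ref{sec:form} gives the definitions. Section~\ref{sec:study} states the theorems and outlines their proofs. Sections~\ref{sec:related} and~\ref{sec:num} compare them with earlier results, and Section~\ref{sec:disc} discusses their scope. Complete proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}
Task $t$ is a distribution $\mathcal D_t$ of input--label pairs $(\BX_t,T_t)$ together with a loss $L_t$. A network $F_\omega$ with weights $\omega\in\mathbb R^n$ has risk $R_t(\omega)=\E\,L_t(F_\omega(\BX_t),T_t)$.

\noindent{\it Notations:}
\begin{itemize}
\item $\omega_t$: the weights after training on task $t$. The next update is $\delta_t=\omega_{t+1}-\omega_t$.
\item $\omega_t^*$: a local minimizer of $R_t$. When $R_t$ is smooth, $H_t=\nabla^2R_t(\omega_t^*)\succeq0$ and $\lambda_t^{max}=\lmax(H_t)$.
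\item $f^{(l)}$: the vector of the $M_l$ filter outputs $f^{(l)}_i$ in layer $l$.
\item $H[S]$: the principal submatrix of $H$ on $S\subseteq[n]=\{1,\dots,n\}$.
\item $\KL(x\|q)=x\log\frac xq+(1-x)\log\frac{1-x}{1-q}$, with natural logarithms.
\end{itemize}

\begin{definition}{\rm (Freezing Mask)}
For $q\in(0,1)$, a $q$-mask is a set $S\subseteq[n]$ of trainable coordinates with $|S|\ge qn$. The other coordinates are frozen, so the freezing rate is at most $1-q$. An update respects the mask if it vanishes outside $S$.
\end{definition}

\begin{definition}{\rm (Expected Forgetting)}
For $t\le\tau$, the expected forgetting of task $t$ after task $\tau+1$ is $EO_{t,\tau}=R_t(\omega_{\tau+1})-R_t(\omega_t^*)$. We write $EO_t=EO_{t,t}$.
\end{definition}

If $R_t$ is quadratic and $\omega_t=\omega_t^*$, the largest value of $EO_t$ over updates of length $C$ that respect $S$ is exactly $\frac12\lmax(H_t[S])C^2$. No mask reduces this when $H_t=I$, so some parameter of the Hessian must enter.

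\begin{definition}{\rm (Spread)}
For $\alpha\in(0,1]$, a PSD matrix $H$ is $\alpha$-spread if $H_{ii}\le\alpha\,\lmax(H)$ for all $i$.
\end{definition}

Every PSD matrix is $1$-spread. Small $\alpha$ means that the risk is much less sensitive to any single weight than to the worst combination of weights.

\begin{definition}{\rm (Forgetting Ratio and Capacity)}
The forgetting ratio of the optimal mask is
$$
\Lambda(\tau,\alpha,q)=\sup_{n,\,H_1,\dots,H_\tau}\ \min_{|S|\ge qn}\ \max_{t\le\tau}\ \frac{\lmax(H_t[S])}{\lmax(H_t)},
$$
where the supremum is over all $n$ and all nonzero $\alpha$-spread $n\times n$ matrices. The capacity $\CN(\alpha,q,x)$ is the largest $\tau$ with $\Lambda(\tau,\alpha,q)\le x$, or $0$ if there is none.
\end{definition}

The ratio $\Lambda$ is at most $1$ and is nondecreasing in $\tau$ and $\alpha$. No relation between the tasks is assumed.

\begin{definition}{\rm (Task-Sensitive Layer \cite{AS})}
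Let $\rho$ be the Pearson correlation under $\mathcal D_t$ at the weights $\omega_t$, where all filters have finite positive variance. Layer $l$ is $t$-task-sensitive with threshold $\eta$ if its information flow satisfies
$$
\Delta_t(f^{(l)},f^{(l+1)})=\frac1{M_lM_{l+1}}\sum_{i,j}\big|\rho(f_i^{(l)},f_j^{(l+1)})\big|\ \ge\ \eta .
$$
\end{definition}

In \cite{AS} the filters have mean zero and variance one given the label. In that case $\rho$ equals the conditional correlation used there, averaged over labels.

\section{Continual Learning Capacity Study}\label{sec:study}
We first determine how small the forgetting ratio can be made, and then turn the answer into bounds on expected forgetting.

\subsection{Mask Analysis}
All our upper bounds come from one statement about matrices, which need not commute or have low rank.

\begin{theorem}\label{thm:select}
Let $X_1,\dots,X_n$ be real PSD matrices with $X_i\preceq\alpha I$ and $\sum_iX_i\preceq I$, and let $d=\sum_i\tr X_i$. Let $0<p<x\le1-\alpha$, and let $s>0$ be such that
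$$
\zeta:=\frac{sx-\log(1-p+pe^s)}{\alpha}>0 .
$$
Put
$$
s_0=-\log\big(p+(1-p)e^{-s}\big),\qquad b=\frac{s_0}{s}\cdot\frac{e^s-1}{e^\zeta-1}\cdot\frac d\alpha .
$$
Then there is $S\subseteq[n]$ with $\lmax\big(\sum_{i\in S}X_i\big)<x$ and $|S|\ge p(n-b)$. In particular, the eigenvalue bound holds for some $S$ with
\begin{equation}\label{eq:size}
\frac{|S|}{n}\ \ge\ p-\frac{x-p}{1-x}\cdot\frac{d/(\alpha n)}{e^{\KL(x\|p)/\alpha}-1}.
\end{equation}
\end{theorem}

The quantity $d/(\alpha n)$ is at most the average rank of the $X_i$. It takes the place of the dimension in the matrix Chernoff bound. In our application it is at most the number of tasks.

\begin{theorem}\label{thm:upper}
Let $0<q<x\le1-\alpha$. Then $\Lambda(\tau,\alpha,q)\le x$ under each of the following conditions.
\begin{itemize}
\item[(a)] $\displaystyle \tau\le\frac{\alpha\,q(1-q)(1-x)}{(x-q)^2}\Big(e^{\KL(x\|q)/\alpha-1}-1\Big)$.
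\item[(b)] $\max\{100q,4\alpha\}\le x\le\frac12$ and $\tau\le(3x/q)^{x/(4\alpha)}$.
\item[(c)] $a:=\tau\alpha<1-q$ and $x>\big(\sqrt{q(1-a)}+\sqrt{a(1-q)}\big)^2$.
\end{itemize}
\end{theorem}

Parts (a) and (b) are the new estimates. For $\tau=1$, the expression in (c) is Ravichandran's bound~\cite{Rav}. We include (c) because it shows that the limit $s\to0$ of Theorem~\ref{thm:select} recovers that bound with its exact constants.

\subsection{Forgetting Analysis}
The next theorem limits what any mask can do.

\begin{theorem}\label{thm:lower}
Let $0<q<x<1$ and $\alpha\in(0,1]$. Then $\Lambda(\tau,\alpha,q)>x$ under each of the following conditions.
\begin{itemize}
\item[(a)] $\displaystyle\tau\ge\frac{522}{\alpha^4q^3(1-q)}\,e^{\KL(x\|q)/\alpha}$.
\item[(b)] $x\ge\alpha$ and $\tau\ge(11x/q)^{3x/\alpha}$.
\end{itemize}
More precisely, there are $\tau$ least-squares tasks with $\alpha$-spread Hessians and a common minimizer that have the following property. For every $q$-mask and every $C>0$, there is a next task on which masked training from that minimizer makes an update of length $C$ and gives $EO_{t,\tau}>\frac12x\lambda_t^{max}C^2$ for some $t\le\tau$.
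\end{theorem}

Combining the two directions gives our main result.

\begin{theorem}\label{thm:sharp}
Fix $q\in(0,1)$ and let $\alpha\to0$.
\begin{itemize}
\item[(i)] For every fixed $x\in(q,1)$,
$$\log\CN(\alpha,q,x)=\frac{\KL(x\|q)}{\alpha}+O\Big(\log\frac1\alpha\Big).$$
\item[(ii)] Suppose $\alpha\log\tau\to c>0$. If $c<\log(1/q)$, then $\Lambda(\tau,\alpha,q)$ tends to the solution $x\in(q,1)$ of $\KL(x\|q)=c$. Otherwise it tends to $1$.
\item[(iii)] If $\alpha\log\tau\to0$ and $\log\tau/\log(1/\alpha)\to\infty$, then
$$\Lambda(\tau,\alpha,q)=q+(1+o(1))\sqrt{2q(1-q)\,\alpha\log\tau}.$$
\end{itemize}
Moreover, $\log\CN(\alpha,q,x)=\Theta\big(\frac x\alpha\log\frac xq\big)$, with absolute constants, for all $\alpha,q,x$ such that $\max\{100q,4\alpha\}\le x\le\frac12$.
\end{theorem}

Thus freezing reduces worst-case forgetting by a constant factor up to $q^{-(1+o(1))/\alpha}$ tasks, and no further.

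\subsection{A Sharp Bound on $EO_t$ Using Optimal Freezing Masks}
Partition the weights into blocks $B_1,\dots,B_L$. These may be the layers, or a single block. Write $\delta_j^{(l)}$ for the restriction of $\delta_j$ to $B_l$, and put $\lambda_t^{(l)}=\lmax(H_t[B_l])$. For each $j$ and $l$, prescribe the fraction $q_{jl}\in(0,1)$ of block $l$ that must be trainable during task $j+1$.

\begin{theorem}\label{thm:forget}
Suppose that, for $t\le\tau$, the map $\nabla^2R_t$ is $\beta$-Lipschitz in operator norm and $H_t[B_l]$ is $\alpha_l$-spread. Let $x_{jl}\ge\Lambda(j,\alpha_l,q_{jl})$; for instance, take any value given by Theorem~\ref{thm:upper}. Then there are $q_{jl}$-masks $S_{jl}\subseteq B_l$, depending only on $H_1,\dots,H_j$, such that, whenever each $\delta_j^{(l)}$ respects $S_{jl}$, we have for all $t\le\tau$
\begin{equation}\label{eq:forget}
EO_{t,\tau}\le\frac12\Big(\sum_{j=t}^{\tau}\sum_{l}\sqrt{x_{jl}\lambda_t^{(l)}}\,\|\delta_j^{(l)}\|+\sqrt{\lambda_t^{max}}\,\|\omega_t-\omega_t^*\|\Big)^2+\frac\beta6\|\omega_{\tau+1}-\omega_t^*\|^3 .
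\end{equation}
In particular, with one block, $x=x_{t1}$, $\|\delta_t\|\le C$ and $\|\omega_t-\omega_t^*\|\le C_\epsilon/\lambda_t^{max}$,
\begin{equation}\label{eq:new}
EO_t\le\frac12\lambda_t^{max}\Big(\sqrt{x}\,C+\frac{C_\epsilon}{\lambda_t^{max}}\Big)^2+\frac\beta6\|\omega_{t+1}-\omega_t^*\|^3 .
\end{equation}
\end{theorem}

Three comments relate this to \eqref{eq:AS}. (1) The cubic term is the Taylor remainder, which is dropped in \cite{AS}. Without it, \eqref{eq:AS} is the case $x=1$ of \eqref{eq:new}. (2) By the definition of $\Lambda$, the factor $x$ cannot be taken below $\Lambda$ for all earlier tasks at once, even for quadratic risks. Theorem~\ref{thm:sharp} evaluates this optimal factor. (3) In \cite[Theorem 5]{AS} the loss difference has an absolute value inside the expectation, and the proof treats $\omega_t^*$ as a minimizer of the loss of each example. Under that assumption our bound also holds for the absolute version; see Appendix~\ref{app:forget}.

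We now drop smoothness and bring in the information flow. Let $f^{(0)}$ be the input, let
$$f^{(l+1)}=\sigma^{(l+1)}\big(\omega^{(l)}f^{(l)}\big),\qquad 0\le l<L,$$
and let $F_\omega=f^{(L)}$. Assume that each $\sigma^{(l)}$ is $1$-Lipschitz and that the losses are $c_0$-Lipschitz in the output, in Euclidean norm. A \emph{filter mask} $S\subseteq[M_l]$ leaves trainable the columns of $\omega^{(l)}$ indexed by $S$. With moments taken under $\mathcal D_t$ at the weights $\omega_t$, put $\Sigma_t^{(l)}=\E f^{(l)}f^{(l)\top}$. Let $\kappa_l$ bound $\max_i\E(f_i^{(l)})^2/\min_i\Var f_i^{(l)}$ for all $t\le\tau$. Under the normalization of \cite{AS} one can take $\kappa_l=1$.

\begin{theorem}\label{thm:flow}
Suppose that each layer $l<L$ is $t$-task-sensitive with threshold $\eta_l>0$ for all $t\le\tau$. Put
$$\alpha_l=\min\Big\{1,\frac{\kappa_l}{\eta_l^2M_l}\Big\}$$
and let $x_{jl}\ge\Lambda(j,\alpha_l,q_{jl})$. Then there are filter masks $S_{jl}$ with $|S_{jl}|\ge q_{jl}M_l$, depending only on $\Sigma_1^{(l)},\dots,\Sigma_j^{(l)}$, such that all updates respecting them satisfy, for every $t\le\tau$,
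$$
\E\big|L_t(F_{\omega_{\tau+1}}(\BX_t),T_t)-L_t(F_{\omega_t}(\BX_t),T_t)\big|
\le c_0\sum_{l=0}^{L-1}\Big(\prod_{l<r<L}\|\omega^{(r)}_{\tau+1}\|_{op}\Big)\sum_{j=t}^\tau\sqrt{x_{jl}\,\lmax(\Sigma_t^{(l)})}\;\|\delta_j^{(l)}\|_F .
$$
\end{theorem}

For fixed $q<x$, a normalized layer of width $M$ and information flow at least $\eta$ therefore keeps the factor $x$ for at least $\exp\big((1-o(1))\,\eta^2M\,\KL(x\|q)\big)$ tasks as $\eta^2M\to\infty$.

\subsection{Key Components of the Proofs}
\noindent{\it Theorem~\ref{thm:select}.} We add one matrix at a time to a sum $A$ and track the Bose--Einstein potential
$$\tr\big(e^{\theta(I-A)-\gamma I}-I\big)^{-1}.$$
{\bf (I)} The potential has a pole at $1-\gamma/\theta$, which no eigenvalue can cross. Away from the pole it decays exponentially. The pole removes the dimension, and the decay gives the Chernoff exponent.\\
{\bf (II)} The Golden--Thompson inequality, applied to every power, turns an additive change of $A$ into an additive change of $e^{\theta A}$. A resolvent estimate then bounds the increase of the potential.\\
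{\bf (III)} The unused matrices sum to at most $I-A$. We pay for each step by increasing $\theta$ with $\gamma$ fixed, and the resulting recursion telescopes exactly.

\medskip\noindent{\it Theorems~\ref{thm:upper}--\ref{thm:sharp}.}\\
{\bf (I)} Each weight gives one block-diagonal matrix $X_i$ with a rank-one block for each task.\\
{\bf (II)} In the converse, each task depends on the sum of about $1/\alpha$ weights. With enough tasks, every mask leaves more than a fraction $x$ of one such group trainable.

\medskip\noindent{\it Theorems~\ref{thm:forget} and~\ref{thm:flow}.}\\
{\bf (I)} We apply the triangle inequality in the seminorm defined by $H_t$ or $\Sigma_t^{(l)}$.\\
{\bf (II)} Filters that correlate with a common filter of the next layer force a large eigenvalue of $\Sigma_t^{(l)}$, and hence a small $\alpha_l$.

\section{Related Work}\label{sec:related}
\paragraph{Catastrophic Forgetting:} Mirzadeh et al.~\cite{mirzadeh} bounded forgetting by the top Hessian eigenvalue, and \eqref{eq:AS} is derived from their argument. Moser et al.~\cite{moser} obtain the layerwise second-order bound $\frac12\sum_l\lambda_t^{(l)}\|\delta^{(l)}\|^2$ for block-diagonal Hessians, and observe that the diagonal does not determine these eigenvalues. Theorem~\ref{thm:forget} shows how far a mask can lower each eigenvalue, and it does not assume a block-diagonal Hessian. He, Bai and Yang~\cite{he} compare frozen and initialized training through the size of the update.

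\paragraph{Submatrix Selection and Paving:} For one matrix, the existence of a large principal submatrix of small norm goes back to Kashin and Tzafriri. See Youssef~\cite{youssef} for a barrier proof and Ravichandran~\cite{Rav} for the constants in Theorem~\ref{thm:upper}(c). Ravichandran and Srivastava~\cite{RS} treat several zero-diagonal matrices, with subsets of density proportional to $1/\tau$. For PSD matrices, Xu, Xu and Zhu \cite[Corollary 1.7]{XXZ} obtain, for integers $r\ge2$ and $\alpha\le(1-\frac1{\tau r})^2$,
\begin{equation}\label{eq:XXZ}
\Lambda(\tau,\alpha,1/r)\le\Big(\sqrt{\tfrac1r-\tfrac{\tau\alpha}{\tau r-1}}+\sqrt{\tau\alpha}\Big)^2 .
\end{equation}
This protects $O(1/\alpha)$ tasks.

Song and Yue~\cite{SY} and Kathuria~\cite{Kat} proved that PSD matrices of rank at most $\tau$ and norm at most $\alpha$ that sum to $I$ have a signing of discrepancy $O(\sqrt{\alpha\log2\tau})$. The logarithmic factor is necessary~\cite{SY}. A note communicated by Bansal~\cite{Ban} gives the explicit bound $5\sqrt{\alpha\log_2(2\tau)}$. Keeping the larger sign class yields
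\begin{equation}\label{eq:Ban}
\Lambda(\tau,\alpha,\tfrac12)\le\tfrac12+\tfrac52\sqrt{\alpha\log_2(2\tau)} .
\end{equation}
So exponential growth of the capacity in $1/\alpha$ already follows from these works. What is new here is the exact rate. Inequality \eqref{eq:Ban} gives the rate $\frac{4\log2}{25}(x-\frac12)^2$, whereas the true rate $\KL(x\|\frac12)\ge2(x-\frac12)^2$ is more than 18 times larger. For small $q$, repeated halving gives $\Lambda=O(q+\alpha\log2\tau)$, which is a rate of order $x$. The true rate has order $x\log(x/q)$. The signing theorems do control both parts of a partition, which ours does not. A freezing mask needs only one part.

\paragraph{Potential Methods:} Our argument follows the barrier scheme of Batson, Spielman and Srivastava~\cite{BSS}, with a higher-rank resolvent estimate as in~\cite{dCS}. Averaging over the unused indices appears in barrier proofs for subset selection such as~\cite{KO}. The use of Golden--Thompson for matrix Chernoff bounds is due to Ahlswede and Winter~\cite{AW}. Subtracting the value at zero to replace a dimension by a trace comes from intrinsic-dimension inequalities~\cite{minsker,tropp}. The block-diagonal embedding is the one in~\cite{XXZ}, and the layerwise perturbation estimate in Theorem~\ref{thm:flow} is standard~\cite{ney}. Random and complete set systems are standard hard instances in discrepancy and packing. We are not aware of an earlier use of the Bose--Einstein potential, or of the schedule for $\theta$, in this setting.

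\section{Numerical Evidence}\label{sec:num}
We report no training experiments. The table evaluates the bounds at $\alpha=10^{-3}$ with half of the weights trainable. Each entry is the number of tasks for which the ratio $x$ is guaranteed for every $n$.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & Bound \eqref{eq:XXZ} & Bound \eqref{eq:Ban} & Theorem~\ref{thm:upper}(a)\\
\midrule
$x=0.6$ & $4$ & $1$ & more than $2\times10^{6}$\\
$x=0.7$ & $16$ & $42$ & more than $3\times10^{32}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Discussion}\label{sec:disc}
\paragraph{Random and Diagonal Masks:} The matrix Chernoff bound gives the exponent $\KL(x\|q)/\alpha$ for a random mask, but with a prefactor that grows linearly in $n$. This dependence is real. Take one task whose Hessian is block diagonal, with $m\times m$ blocks whose entries all equal $1/m$. It is $(1/m)$-spread. If each weight is trainable independently with probability $q$, some block is entirely trainable with probability $1-(1-q^m)^{n/m}\to1$, and the ratio is then $1$. Permuting coordinates leaves the diagonal unchanged, so once $qn\ge m$, any deterministic rule that reads only the diagonal also has ratio $1$ on some permutation.

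\paragraph{Information Flow:} Theorem~\ref{thm:flow} gives a precise form of the proposal in \cite{AS} that freezing is especially effective in highly connected layers. The guarantee is relative to the unfrozen bound. High connectivity also forces $\lmax(\Sigma_t^{(l)})$ to be large, so it does not by itself imply little forgetting.

\paragraph{Scope of the Bounds:} The prefactors in Theorems~\ref{thm:upper}(a) and~\ref{thm:lower}(a) differ by a power of $\alpha$. We therefore do not determine the leading constant of $\Lambda-q$ when $\tau$ is polynomial in $1/\alpha$. In the converse, the next task may depend on the mask. The greedy construction needs the Hessians or second-moment matrices of the earlier tasks. Finally, we guarantee the number of trainable weights, and make no claim about the accuracy reached on the new task.

\section{Conclusion}
We extended the forgetting bound for an optimal freezing mask to all freezing rates and any number of tasks, and showed that the capacity of a mask grows at the exact rate $\KL(x\|q)$ in $1/\alpha$. Two questions remain open: the polynomial prefactor of the capacity, and whether the same rate can be attained by all parts of a partition at once.

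\begin{thebibliography}{99}\small
\bibitem{AW} R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory} 48, 2002.
\bibitem{AS} J. Andle and S. Yasaei Sekeh. Theoretical understanding of the information flow on continual learning performance. arXiv:2204.12010.
\bibitem{araki} H. Araki. On an inequality of Lieb and Thirring. \emph{Lett. Math. Phys.} 19, 1990.
\bibitem{Ban} N. Bansal. A simple walk for algorithmic Kadison--Singer. arXiv:2612.50729.
\bibitem{BSS} J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{dCS} M. K. de Carli Silva, N. Harvey and C. Sato. Sparse sums of positive semidefinite matrices. \emph{ACM Trans. Algorithms} 12, 2016.
\bibitem{he} J. He, L. Bai and X. Yang. Exploring the impact of parameter update magnitude on forgetting and generalization of continual learning. arXiv:2602.20796.
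\bibitem{Kat} T. Kathuria. A walk from free probability to matrix discrepancy III: Higher rank Kadison--Singer and spectrally thin trees. arXiv:2609.21279.
\bibitem{kirkpatrick} J. Kirkpatrick et al. Overcoming catastrophic forgetting in neural networks. \emph{PNAS} 114, 2017.
\bibitem{KO} I. Kozyrev and A. Osinsky. Subset selection for matrices in spectral norm. arXiv:2507.20435.
\bibitem{packnet} A. Mallya and S. Lazebnik. PackNet: Adding multiple tasks to a single network by iterative pruning. \emph{CVPR}, 2018.
\bibitem{mccloskey} M. McCloskey and N. Cohen. Catastrophic interference in connectionist networks: The sequential learning problem. \emph{Psychology of Learning and Motivation} 24, 1989.
\bibitem{minsker} S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.} 127, 2017.
\bibitem{mirzadeh} S. I. Mirzadeh, M. Farajtabar, R. Pascanu and H. Ghasemzadeh. Understanding the role of training regimes in continual learning. \emph{NeurIPS}, 2020.
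\bibitem{moser} B. B. Moser et al. Layers matter: Why continual learning regularization should be layer-adaptive. arXiv:2608.15901.
\bibitem{ney} B. Neyshabur, S. Bhojanapalli and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. \emph{ICLR}, 2018.
\bibitem{Rav} M. Ravichandran. Principal submatrices, restricted invertibility and a quantitative Gauss--Lucas theorem. arXiv:1609.04187.
\bibitem{RS} M. Ravichandran and N. Srivastava. Asymptotically optimal multi-paving. arXiv:1706.03737.
\bibitem{SY} Z. Song and S. Yue. Square-root log-rank standard deviations for the higher-rank Kadison--Singer problem: Polynomial-time algorithms via Schatten-norm potentials. IACR ePrint 2026/2193.
\bibitem{tropp} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.
\bibitem{XXZ} Z. Xu, Z. Xu and Z. Zhu. Improved bounds in Weaver's $\mathrm{KS}_r$ conjecture for high rank positive semidefinite matrices. arXiv:2106.09205.
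\bibitem{youssef} P. Youssef. A note on column subset selection. arXiv:1212.0976.
\end{thebibliography}

\appendix
\section*{Appendices}
Beyond elementary linear algebra, the proofs use one published result. For real symmetric $U,V$ and every integer $r\ge1$,
\begin{equation}\label{eq:GT}
\tr e^{r(U+V)}\le\tr\big(e^{U/2}e^Ve^{U/2}\big)^r .
\end{equation}
This is the Golden--Thompson inequality for the Schatten $r$-norm; see \cite{araki} and \cite[Section IX.3]{bhatia}. We also use repeatedly that $\tr(UV)\ge0$ for PSD matrices $U,V$.

\section{Proof of Theorem~\ref{thm:select}}
Let the matrices be $D\times D$ and put $Q=\sum_iX_i$, so that $\tr Q=d$. Set
$$\gamma=s(1-x)/\alpha,\qquad\theta_0=s_0/\alpha .$$
The definitions give $0<s_0<s$ and
\begin{equation}\label{eq:ident}
\theta_0=\gamma+\zeta,\qquad 1-e^{-s_0}=(1-p)(1-e^{-s}).
\end{equation}
For $\theta\ge\theta_0$ let $u(\theta)=1-\gamma/\theta\in(0,1)$, which increases with $\theta$. For $\lambda<u(\theta)$ define
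$$
w_\theta(\lambda)=e^{\gamma-\theta(1-\lambda)}\in(0,1),\qquad
\varphi_\theta=\frac{w_\theta}{1-w_\theta},\qquad
g_\theta=\frac{w_\theta}{(1-w_\theta)^2}.
$$
The functions $\varphi_\theta$ and $g_\theta$ are positive and increasing in $\lambda$, and $\partial_\theta\varphi_\theta=-(1-\lambda)g_\theta$. For $0\preceq A\prec u(\theta)I$, the potential is
$$
\Phi_\theta(A)=\tr\varphi_\theta(A)-(D-d)\,\varphi_\theta(0).
$$

\begin{lemma}\label{lem:update}
Let $0\preceq A\prec u(\theta)I$, $0\preceq X\preceq\alpha I$ and $c=(e^{\theta\alpha}-1)/\alpha$. If $\ell:=c\tr[X\varphi_\theta(A)]<1$, then $A+X\prec u(\theta)I$ and
$$\Phi_\theta(A+X)\le\Phi_\theta(A)+\frac{c\tr[Xg_\theta(A)]}{1-\ell}.$$
\end{lemma}
\begin{proof}
Put $W=w_\theta(A)$, $W_+=\exp(\log W+\theta X)$ and $V=W+cW^{1/2}XW^{1/2}$. Convexity of the exponential gives $e^{\theta X}\preceq I+cX$, so $W^{1/2}e^{\theta X}W^{1/2}\preceq V$. By \eqref{eq:GT} and monotonicity of eigenvalues,
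\begin{equation}\label{eq:powers}
\tr W_+^r\le\tr V^r\qquad(r\ge1).
\end{equation}
Let $G=(I-W)^{-1}$ and $Y=c\,G^{1/2}W^{1/2}XW^{1/2}G^{1/2}\succeq0$. Then $\tr Y=\ell<1$ and $\tr(GY)=c\tr[Xg_\theta(A)]$. Hence $I-V=G^{-1/2}(I-Y)G^{-1/2}\succ0$. Since $Y\preceq\ell I$, we have $(I-Y)^{-1}\preceq I+Y/(1-\ell)$. Summing \eqref{eq:powers} gives
$$
\sum_{r\ge1}\tr W_+^r\le\tr\big[(I-V)^{-1}-I\big]\le\tr(G-I)+\frac{\tr(GY)}{1-\ell}.
$$
The series converges, so $W_+\prec I$, which means $A+X\prec u(\theta)I$. Its sum is $\tr\varphi_\theta(A+X)$, and $G-I=\varphi_\theta(A)$.
\end{proof}

\begin{lemma}\label{lem:trace}
If $A\succeq0$ and $h$ is nondecreasing on $[0,\lmax(A)]$, then
$$\tr[(Q-A)h(A)]\le\tr[(I-A)h(A)]-(D-d)h(0).$$
\end{lemma}
\begin{proof}
The right side minus the left side is $\tr[(I-Q)(h(A)-h(0)I)]\ge0$.
\end{proof}

\paragraph{The schedule.} Put $\nu=n-b$. If $\nu\le0$, the empty set proves the theorem. Otherwise, we first construct a set of size $k=\lfloor p\nu\rfloor$. For $0\le j\le k$, define $s_j$ and $\theta_j$ by
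$$1-e^{-s_j}=(1-e^{-s_0})\frac{\nu}{\nu-j},\qquad\theta_j=\frac{s_j}{\alpha}.$$
Since $\nu/(\nu-j)\le1/(1-p)$, \eqref{eq:ident} shows that these numbers exist and satisfy $s_0<s_1<\dots<s_k\le s$. Consequently
\begin{equation}\label{eq:barrier}
u(\theta_j)\le x\le1-\alpha .
\end{equation}
For $j<k$, the definition gives $(\nu-j)(e^{-s_j}-e^{-s_{j+1}})=1-e^{-s_{j+1}}$. Multiplying by $e^{s_{j+1}}$, we get
\begin{equation}\label{eq:step}
(\nu-j)\big(e^{s_{j+1}-s_j}-1\big)=e^{s_{j+1}}-1 .
\end{equation}
Let $z_0=1/(e^\zeta-1)$. We find by induction sets $S_j$ of size $j$ whose sums $A_j=\sum_{i\in S_j}X_i$ satisfy
\begin{equation}\label{eq:inv}
A_j\prec u(\theta_j)I,\qquad\Phi_{\theta_j}(A_j)\le dz_0 .
\end{equation}
This holds for $j=0$, because $\varphi_{\theta_0}(0)=z_0$. Assume it for some $j<k$, and write
$$A=A_j,\quad\theta=\theta_j,\quad\theta'=\theta_{j+1},\quad c=\frac{e^{s_{j+1}}-1}{\alpha},\quad\Gamma=\Phi_\theta(A)-\Phi_{\theta'}(A).$$
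The $n-j\ge1$ unused matrices sum to $Q-A\succeq0$.

\paragraph{Step 1: the gain from increasing $\theta$.} We claim that
\begin{equation}\label{eq:gain}
c\tr[(Q-A)g_{\theta'}(A)]\le(\nu-j)\,\Gamma .
\end{equation}
Let $\mu=(e^{s_{j+1}-s_j}-1)/\alpha$, so that $c=(\nu-j)\mu$ by \eqref{eq:step}. For $0\le\lambda<u(\theta)$ we have $(1-\lambda)/\alpha\ge1$ by \eqref{eq:barrier}. Bernoulli's inequality gives
$$w_\theta=w_{\theta'}\,(1+\mu\alpha)^{(1-\lambda)/\alpha}\ge w_{\theta'}\big(1+\mu(1-\lambda)\big).$$
By convexity of $w\mapsto w/(1-w)$,
$$h(\lambda):=\frac{\varphi_\theta(\lambda)-\varphi_{\theta'}(\lambda)}{1-\lambda}\ge\frac{w_\theta-w_{\theta'}}{(1-\lambda)(1-w_{\theta'})^2}\ge\mu\,g_{\theta'}(\lambda).$$
Also $h(\lambda)=\int_\theta^{\theta'}g_\vartheta(\lambda)\,d\vartheta$ is increasing in $\lambda$. Lemma~\ref{lem:trace} now yields
$$\mu\tr[(Q-A)g_{\theta'}(A)]\le\tr[(Q-A)h(A)]\le\Gamma,$$
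which proves \eqref{eq:gain}. In particular $\Gamma\ge0$, so $\Phi_{\theta'}(A)\le dz_0$.

\paragraph{Step 2: the denominators.} We claim that
\begin{equation}\label{eq:lev}
c\tr[(Q-A)\varphi_{\theta'}(A)]\le b .
\end{equation}
For $z>0$ let $\psi(z)=z\big(\gamma+\log(1+1/z)\big)$. Then $\psi(\varphi_{\theta'}(\lambda))=\theta'(1-\lambda)\varphi_{\theta'}(\lambda)$ and $\psi(z_0)=z_0\theta_0$. Since $\psi''(z)=-1/(z(1+z)^2)<0$, the function $\psi$ lies below its tangent $a_0+a_1z$ at $z_0$. The coefficients
$$a_0=e^{-\zeta},\qquad a_1=\gamma+\zeta-1+e^{-\zeta}$$
are positive. Thus $\theta'\varphi_{\theta'}(\lambda)$ is at most the increasing function $(a_0+a_1\varphi_{\theta'}(\lambda))/(1-\lambda)$. Applying Lemma~\ref{lem:trace} to that function gives
$$\theta'\tr[(Q-A)\varphi_{\theta'}(A)]\le a_0d+a_1\Phi_{\theta'}(A)\le d(a_0+a_1z_0)=dz_0\theta_0 .$$
Finally, $c/\theta'=(e^{s_{j+1}}-1)/s_{j+1}\le(e^s-1)/s$, and $dz_0\theta_0(e^s-1)/s=b$. This proves \eqref{eq:lev}.

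\paragraph{Step 3: choosing an index.} For $i\notin S_j$ put $m_i=c\tr[X_ig_{\theta'}(A)]$ and $\ell_i=c\tr[X_i\varphi_{\theta'}(A)]$. By \eqref{eq:gain} and \eqref{eq:lev},
$$\sum_{i\notin S_j}(m_i+\Gamma\ell_i)\le(\nu-j+b)\Gamma=(n-j)\Gamma .$$
So some unused $i$ has $m_i\le\Gamma(1-\ell_i)$. If $X_i=0$, then $\ell_i=0$. If $X_i\ne0$, then $m_i>0$, which forces $\ell_i<1$. In both cases Lemma~\ref{lem:update} applies at $\theta'$. It gives $A+X_i\prec u(\theta')I$ and
$$\Phi_{\theta'}(A+X_i)\le\Phi_{\theta'}(A)+\Gamma=\Phi_\theta(A)\le dz_0 .$$
Hence $S_{j+1}=S_j\cup\{i\}$ satisfies \eqref{eq:inv}. At the end, $\lmax(A_k)<x$ by \eqref{eq:barrier}.

\paragraph{Step 4: removing the floor.} Place $K$ copies of the family on mutually orthogonal spaces. This multiplies $n$, $d$ and $b$ by $K$ and preserves the hypotheses. The construction selects $\lfloor Kp\nu\rfloor$ matrices, so some copy contributes more than $p\nu-1/K$ of them, and their sum has top eigenvalue below $x$. For large $K$, every integer greater than $p\nu-1/K$ is at least $p\nu$. This proves the first assertion.

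For \eqref{eq:size}, take $e^s=\frac{x(1-p)}{p(1-x)}$. Then $\zeta=\KL(x\|p)/\alpha$ and $p(e^s-1)=\frac{x-p}{1-x}$, and we use $s_0/s\le1$. \qed

\section{Proof of Theorem~\ref{thm:upper}}
Scale each $H_t$ so that $\lmax(H_t)=1$. With $e_i$ the standard basis vectors, put
$$X_i=\bigoplus_{t=1}^\tau H_t^{1/2}e_ie_i^\top H_t^{1/2}.$$
Block $t$ has rank at most one and trace $(H_t)_{ii}\le\alpha$. Hence $X_i\preceq\alpha I$ and $d\le\tau\alpha n$, while $\sum_iX_i=\bigoplus_tH_t\preceq I$. Since $UU^\top$ and $U^\top U$ have the same nonzero eigenvalues,
$$\lmax\Big(\sum_{i\in S}X_i\Big)=\max_t\lmax(H_t[S]).$$
It remains to choose the parameters of Theorem~\ref{thm:select} so that $|S|\ge qn$.

(a) The hypothesis and $\tau\ge1$ imply $\alpha<\KL(x\|q)$. Also $\KL(x\|q)\le\frac{(x-q)^2}{q(1-q)}$, by $\log y\le y-1$. Therefore
$$p=q+\frac{\alpha q(1-q)}{x-q}$$
lies in $(q,x)$. The function $\KL(x\|\cdot)$ is convex, with derivative $-\frac{x-q}{q(1-q)}$ at $q$. So $\KL(x\|p)\ge\KL(x\|q)-\alpha$. By \eqref{eq:size} and the hypothesis,
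$$\frac{|S|}n\ge p-\frac{x-q}{1-x}\cdot\frac{\tau}{e^{\KL(x\|q)/\alpha-1}-1}\ge p-\frac{\alpha q(1-q)}{x-q}=q .$$

(b) Take $p=2q$. Since $(1-x)\log(1-x)\ge-x$ and $x/q\ge100>12e^2$,
$$\KL(x\|p)\ge x\log\frac{x}{2eq}\ge\frac x2\log\frac{3x}q .$$
As $x\ge4\alpha$, it follows that
$$e^{\KL(x\|p)/\alpha}\ge(3x/q)^{1+x/(4\alpha)}\ge3\tau x/q\ge1+2\tau x/q .$$
Since $\frac{x-p}{1-x}\le2x$, \eqref{eq:size} gives $|S|/n\ge2q-q=q$.

(c) Write $q=\sin^2\phi_q$, $a=\sin^2\phi_a$ and $x=\sin^2\phi_x$, with angles in $(0,\pi/2)$. The hypotheses give $\phi_x>\phi_q+\phi_a$. In particular $x>a$, so
$$p=x-\sqrt{ax(1-x)/(1-a)}$$
lies in $(0,x)$. As $s\to0$, we have $\zeta\sim s(x-p)/\alpha$ and $s_0/s\to1-p$. Hence $b\to d(1-p)/(x-p)$, and the limit of $p(n-b)/n$ is at least
$$p\Big(1-\frac{a(1-p)}{x-p}\Big)=\big(\sqrt{x(1-a)}-\sqrt{a(1-x)}\big)^2=\sin^2(\phi_x-\phi_a)>q .$$
Any sufficiently small $s$ therefore works. \qed

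\section{Proof of Theorem~\ref{thm:lower}}
To a nonempty set $J\subseteq[n]$ associate the least-squares risk
$$R_J(\omega)=\frac1{2|J|}\Big(\sum_{i\in J}\omega_i\Big)^2,$$
which is minimized at $0$. Its Hessian $H_J$ has top eigenvalue $1$, is $\alpha$-spread when $|J|\ge1/\alpha$, and satisfies $\lmax(H_J[S])=|J\cap S|/|J|$.

It suffices to find at most $\tau$ such sets so that every $q$-mask $S$ has $|J\cap S|>x|J|$ for one of them. Indeed, repeating tasks if necessary, this gives $\Lambda>x$. For the last assertion, let $v$ be the normalized indicator vector of $J\cap S$, and let the next task have risk $\frac12\|\omega-Cv\|^2$. Its minimizer $Cv$ respects the mask, and $R_J(Cv)>\frac12xC^2$.

(a) Put
$$m=\lceil1/\alpha\rceil,\quad n=\Big\lceil\frac{2m^2}{q(1-q)}\Big\rceil,\quad k=\lceil qn\rceil,\quad j=\lfloor xm\rfloor+1\le m,\quad y=j/m .$$
Fix a set $S$ of size $k$, and let $J$ be a uniformly random set of size $m$. With $(a)_r$ the falling factorial,
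$$P:=\Pr\big(|J\cap S|=j\big)=\binom mj\frac{(k)_j\,(n-k)_{m-j}}{(n)_m}.$$
Each factor of $(k)_j$ is at least $qn-m\ge qn(1-\frac1{2m})$. Each factor of $(n-k)_{m-j}$ is at least $(1-q)n-m\ge(1-q)n(1-\frac1{2m})$. Moreover $(1-\frac1{2m})^m\ge\frac12$. Since $j$ is a mode of the binomial distribution with parameters $m$ and $y$, we have $\binom mjy^j(1-y)^{m-j}\ge\frac1{m+1}$. Hence
$$P\ge\frac12\binom mjq^j(1-q)^{m-j}\ge\frac{e^{-m\KL(y\|q)}}{4m}.$$

Let $\mathsf h$ be the binary entropy. It is symmetric and subadditive, and $\mathsf h(z)\le z\log(e/z)$. As $0<y-x\le1/m$, we get $\mathsf h(x)-\mathsf h(y)\le\mathsf h(y-x)\le\frac1m\log(em)$. Thus
$$\KL(y\|q)-\KL(x\|q)=\mathsf h(x)-\mathsf h(y)+(y-x)\log\frac{1-q}q\le\frac1m\log\frac{em}q .$$
Also $m\KL(x\|q)\le\KL(x\|q)/\alpha+\log(1/q)$, because $m\le1/\alpha+1$ and $\KL(x\|q)\le\log(1/q)$. Using $n\le\frac{3m^2}{q(1-q)}$, $m\le2/\alpha$ and $192e<522$, we obtain
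$$\frac nP\le\frac{12e\,m^4}{q^3(1-q)}\,e^{\KL(x\|q)/\alpha}\le\tau .$$
Draw $\tau$ sets $J$ independently. The probability that some $k$-set meets none of them in exactly $j$ points is at most $2^ne^{-\tau P}\le(2/e)^n<1$. Every $q$-mask contains a $k$-set and $j>xm$, so a suitable family exists.

(b) Put $w=\lceil1/x\rceil-1\ge1$, so that $\frac1{2x}\le w<\frac1x$. Let
$$g=\Big\lceil\frac1{\alpha w}\Big\rceil\le\frac{3x}\alpha,\qquad M=\Big\lceil\frac g{qw}\Big\rceil .$$
Since $qw<1$, we have $g\le M\le2g/(qw)\le4gx/q$. Split $n=Mw$ coordinates into $M$ groups of size $w$, and let $J$ range over all unions of $g$ groups. Then $|J|=gw\ge1/\alpha$, and the number of sets is
$$\binom Mg\le(eM/g)^g\le(11x/q)^{3x/\alpha}.$$
A $q$-mask has at least $qn\ge g$ elements, and any $g$ of them lie in a common $J$. For that set, $|J\cap S|/|J|\ge1/w>x$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}
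For fixed $q<x$ and small $\alpha$, Theorems~\ref{thm:upper}(a) and~\ref{thm:lower}(a) give
$$c_1\,\alpha\,e^{\KL(x\|q)/\alpha}\le\CN(\alpha,q,x)\le c_2\,\alpha^{-4}e^{\KL(x\|q)/\alpha},$$
where $c_1,c_2>0$ depend only on $q$ and $x$. This is (i).

In (ii), part (i) shows that eventually $\Lambda\le x$ if $\KL(x\|q)>c$, and $\Lambda>x$ if $\KL(x\|q)<c$. The claim follows because $\KL(\cdot\|q)$ increases continuously from $0$ to $\log(1/q)$ on $[q,1]$.

For (iii), fix $\varepsilon\in(0,1)$ and put $x_\pm=q+(1\pm\varepsilon)\sqrt{2q(1-q)\alpha\log\tau}$. Then $x_\pm\to q$, so
$$e^{\KL(x_\pm\|q)/\alpha}=\tau^{(1\pm\varepsilon)^2+o(1)},$$
while $\alpha=\tau^{-o(1)}$. Eventually Theorem~\ref{thm:upper}(a) applies to $x_+$ and Theorem~\ref{thm:lower}(a) applies to $x_-$. Hence $x_-<\Lambda\le x_+$.

The last assertion follows from Theorems~\ref{thm:upper}(b) and~\ref{thm:lower}(b), which give
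$$\big\lfloor(3x/q)^{x/(4\alpha)}\big\rfloor\le\CN(\alpha,q,x)<(11x/q)^{3x/\alpha}$$
throughout the stated range. \qed

\section{Proof of Theorem~\ref{thm:forget}}\label{app:forget}
By the definition of $\Lambda$, there is a $q_{jl}$-mask $S_{jl}\subseteq B_l$ with
$$\lmax(H_t[S_{jl}])\le x_{jl}\lambda_t^{(l)}\qquad\text{for all }t\le j .$$
A zero matrix $H_t[B_l]$ imposes no constraint. Write $\|v\|_t=(v^\top H_tv)^{1/2}$, which is a seminorm, and let
$$v=\omega_{\tau+1}-\omega_t^*=(\omega_t-\omega_t^*)+\sum_{j=t}^\tau\sum_l\delta_j^{(l)},$$
where each $\delta_j^{(l)}$ is extended by zeros. Since $\delta_j^{(l)}$ is supported on $S_{jl}$,
$$\|v\|_t\le\sqrt{\lambda_t^{max}}\,\|\omega_t-\omega_t^*\|+\sum_{j=t}^\tau\sum_l\sqrt{x_{jl}\lambda_t^{(l)}}\,\|\delta_j^{(l)}\| .$$
As $\nabla R_t(\omega_t^*)=0$, Taylor's theorem gives $EO_{t,\tau}\le\frac12\|v\|_t^2+\frac\beta6\|v\|^3$. This proves \eqref{eq:forget}, and \eqref{eq:new} is a special case.

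For the absolute version in comment (3), suppose that $\omega_t^*$ locally minimizes the loss of almost every example. Suppose also that these losses have $\beta$-Lipschitz Hessians, whose values $\widehat H$ at $\omega^*_t$ have mean $H_t$. Then $\widehat H\succeq0$, and the loss of an example changes by at most $\frac12v^\top\widehat Hv+\frac\beta6\|v\|^3$ in absolute value. Taking expectations gives the same bound. \qed

\section{Proof of Theorem~\ref{thm:flow}}
We first show that $\Sigma_t^{(l)}$ is $\alpha_l$-spread. By sensitivity, some filter $f_k^{(l+1)}$ satisfies $\sum_i|\rho_i|\ge\eta_lM_l$, where $\rho_i=\rho(f_i^{(l)},f_k^{(l+1)})$. Let
$$v_i=\operatorname{sign}(\rho_i)\big/\sqrt{\Var f_i^{(l)}} .$$
The covariance of $v^\top f^{(l)}$ with the standardized filter $f_k^{(l+1)}$ is $\sum_i|\rho_i|$. By the Cauchy--Schwarz inequality,
$$v^\top\Sigma_t^{(l)}v\ge\Var(v^\top f^{(l)})\ge\eta_l^2M_l^2 .$$
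Since $\|v\|^2\le M_l/\min_i\Var f_i^{(l)}$, we get
$$\lmax(\Sigma_t^{(l)})\ge\eta_l^2M_l\min_i\Var f_i^{(l)}\ge\frac{\eta_l^2M_l}{\kappa_l}\max_i\big(\Sigma_t^{(l)}\big)_{ii},$$
as required.

By the definition of $\Lambda$, choose $S_{jl}$ with $|S_{jl}|\ge q_{jl}M_l$ and $\lmax(\Sigma_t^{(l)}[S_{jl}])\le x_{jl}\lmax(\Sigma_t^{(l)})$ for all $t\le j$. Fix $t$. Let $f^{(l)}$ and $\tilde f^{(l)}$ be the activations on $\BX_t$ at the weights $\omega_t$ and $\omega_{\tau+1}$, respectively. Each row of $\delta_j^{(l)}$ is supported on $S_{jl}$, so for $j\ge t$
$$\E\|\delta_j^{(l)}f^{(l)}\|^2\le x_{jl}\,\lmax(\Sigma_t^{(l)})\,\|\delta_j^{(l)}\|_F^2 .$$
Put $E_l=(\E\|\tilde f^{(l)}-f^{(l)}\|^2)^{1/2}$, so that $E_0=0$. The identity
$$\omega^{(l)}_{\tau+1}\tilde f^{(l)}-\omega_t^{(l)}f^{(l)}=\omega^{(l)}_{\tau+1}\big(\tilde f^{(l)}-f^{(l)}\big)+\sum_{j=t}^\tau\delta_j^{(l)}f^{(l)},$$
the Lipschitz property of $\sigma^{(l+1)}$ and Minkowski's inequality give
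$$E_{l+1}\le\|\omega^{(l)}_{\tau+1}\|_{op}\,E_l+\sum_{j=t}^\tau\sqrt{x_{jl}\,\lmax(\Sigma_t^{(l)})}\;\|\delta_j^{(l)}\|_F .$$
The expected absolute change of the loss is at most $c_0E_L$. Unrolling the recursion completes the proof. \qed

\end{document}
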